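# The Optimal PAC-Bayes Penalty for Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong reinforcement learning (RL) agent meets $K$ tasks and revises a distribution over policies after every $N$ of them. Zhang et al. (2025) bound its expected loss by its training error plus a penalty derived from the Kullback–Leibler (KL) divergence. We determine the smallest penalty that can be built from divergences between posteriors and priors. For every $N$, our upper and lower bounds agree as $K$ grows. For large $N$, the optimal penalty is proportional to the largest possible covariance between the likelihood ratio and a standard Gaussian. This quantity is at most $\sqrt{2\,\mathrm{KL}}$, and using it can improve a rate of $K^{-1/4}$ to $K^{-1/2}$, up to logarithms. Under the support and variation conditions of Zhang et al., we also improve both terms of their bound and obtain asymptotically sharp constants.

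## 1 INTRODUCTION

A lifelong agent can store only a few of the tasks it meets, so most of its experience must be carried by its policy. The EPIC algorithm of Zhang et al. (2025) keeps a distribution over policies, called the world policy, and updates it after each block of $N$ tasks. Their main theorem concerns $K=NT$ tasks with returns in $[0,H]$. It states that, for $0<\gamma<1$ and with probability at least $1-2e^{-K^\gamma}$, the expected loss exceeds the training error by at most

$$
\frac{2\sqrt N H}{\sqrt K}\,\frac{\lambda r}{1-\alpha}\sqrt{\frac{1-\alpha^{2(T-1)}}{s(1-\alpha^2)}}+\frac{2\sqrt N H}{K^{(1-\gamma)/2}}. \tag{1}
$$

Here $s$ is the smallest nonzero probability under a world policy, and $r$ bounds the total variation (TV) of one update. The parameters $\lambda,\alpha\in(0,1)$ govern how the prior follows the posterior.

Bound (1) passes through KL, and it gives no information for continuous distributions, where $s=0$. This leaves two questions.

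1. If any divergence may be used, what is the smallest valid penalty?
2. What are the right orders and constants in the parameters of (1)?

We answer the first by working with the whole law of the likelihood ratio. The best divergence for the analysis depends on this law, which is known only after training. Our proof therefore learns the divergence from block to block and pays a small regret for doing so.

**Our Contributions.**

- Theorem 1 gives an explicit bound with a Gaussian complexity term and an additive remainder of $6H/\sqrt K$. It needs no minimum probability, variation radius or Markov property.
- Theorem 2 identifies the optimal leading term for every memory size $N$ and every law of the likelihood ratio. It also shows that the constant in Theorem 1 is asymptotically sharp.
- Theorem 3 answers the second question. With the posterior–prior distances used to derive (1), the order of the first term falls from $\sqrt{N/(sK)}$ to $\sqrt{N\log(1/s)}/K$, and the second term is divided by $\sqrt{8N}$.

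## 2 RELATED WORKS

**Lifelong and Online Learning:** PAC-Bayes theory (McAllester, 1999) has been applied to lifelong learning (Pentina and Lampert, 2015) and to martingales (Seldin et al., 2012; Chugg et al., 2023). Haddouche and Guedj (2022) treat sequences of posteriors with priors that depend on the past. Friedman and Meir (2026) extend this approach to cumulative loss in continual learning. These two works are the closest to our setting, and they measure complexity by KL.

**PAC-Bayes Theory Beyond KL:** Change-of-measure inequalities for a prescribed $\phi$-divergence are given by Ohnishi and Honorio (2021), Agrawal and Horel (2021) and Liu et al. (2026). Kuzborskij et al. (2024) show that KL is suboptimal for a single sample, using the ZCP divergence, and leave the optimal complexity measure open. TV and transport bounds (Amit et al., 2022; Beck et al., 2026) need a further uniform convergence or regularity condition. Our bounds adapt to the best divergence and come with matching lower bounds.

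**Tools:** We use the optimized certainty equivalent of Ben-Tal and Teboulle (2007) and the tail-mean formula of Rockafellar and Uryasev (2000). The survival function of a likelihood ratio appears as the width function in channel simulation (Goc and Flamich, 2024). Lugosi and Neu (2023) derive generalization bounds from regret. Their online learner chooses distributions over hypotheses, while ours chooses the divergence.

We also compare sums of $N$ independent $[0,1]$ variables with a Gaussian in convex order. General results of Y. Zhang (2026) and Ercan (2026) give variance $\pi N/8$. We obtain $(N+1)/4$ by a one-dimensional argument in the spirit of Caffarelli (2000).

## 3 PRELIMINARIES

### 3.1 Lifelong Reinforcement Learning

A task $\mathcal M$ is a Markov decision process (MDP). The policy with parameter $\theta\in\Theta$ has return $J_{\mathcal M}(\theta)\in[0,H]$, as when there are $H$ steps with rewards in $[0,1]$. Rollout estimates are covered by including the random seed in $\mathcal M$. Spaces are standard Borel and maps are jointly measurable. We write $PX=\int X\,dP$.

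Block $l\in\{1,\dots,T\}$ consists of tasks $\mathcal M_{l,1},\dots,\mathcal M_{l,N}$. Let $\mathcal F_l$ be the history through block $l$, and let $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_l]$. Each block has a prior $Q_l$ and a posterior $P_l$ on $\Theta$.

**Assumption 1.** Given $\mathcal F_{l-1}$, the tasks of block $l$ are independent, with laws $\mathcal D_{l,i}$ that may differ and may depend on the past. The prior $Q_l$ is $\mathcal F_{l-1}$-measurable, and $P_l$ is $\mathcal F_l$-measurable.

This assumption is in force throughout. The training error is $-K^{-1}\sum_{l,i}P_lJ_{\mathcal M_{l,i}}$. The expected loss replaces each task by a fresh draw from $\mathcal D_{l,i}$. Expectations are thus conditional on the past, as in the martingale analysis of Zhang et al. (2025). Set

$$
X_l(\theta)=\frac1{NH}\sum_{i=1}^N\Big(J_{\mathcal M_{l,i}}(\theta)-\mathbb E_{\mathcal M\sim\mathcal D_{l,i}}J_{\mathcal M}(\theta)\Big).
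$$

Then

$$
\Delta:=\text{expected loss}-\text{training error}=\frac HT\sum_{l=1}^TP_lX_l .
$$

The distribution $P_l$ may be the world policy either before or after its update on block $l$. Zhang et al. use the first convention in their decomposition of the training error and the second in their appendix. We cover both.

### 3.2 PAC-Bayes Theory

With its free parameter tuned ideally, the KL argument of online PAC-Bayes gives the penalty

$$
H\sqrt{\frac{\sum_l\mathrm{KL}(P_l\|Q_l)+\log(1/\delta)}{2K}} \tag{2}
$$

at confidence $1-\delta$. We compare against (2) as well as (1). For $\delta\in(0,1)$, write

$$
c_\delta=\sqrt{\frac{\log(1/\delta)}{2K}}.
$$

## 4 METHODS

### 4.1 The Likelihood-Ratio Profile

In Sections 4.1–4.3, assume $P_l\ll Q_l$ and put $f_l=dP_l/dQ_l$. For $t>0$, define

$$
F_l(t)=Q_l(f_l>t),\qquad \bar F=\frac1T\sum_{l=1}^T F_l .
$$

A *profile* $F$ is the survival function of a nonnegative random variable $f$ with mean one. It satisfies $\int_0^\infty F=1$ and $F(t)\le\min(1,1/t)$.

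The profile $F_l$ determines every $\phi$-divergence and Rényi divergence between $P_l$ and $Q_l$. We write $\mathrm{KL}(F)=\mathbb E f\log f$ and $\mathrm{TV}(F)=\mathbb E(f-1)_+$. In particular, $\mathrm{KL}(\bar F)=T^{-1}\sum_l\mathrm{KL}(P_l\|Q_l)$.

For a random variable $\xi$, let $q_\xi$ be its nonincreasing quantile function on $(0,1)$. For centered $\xi$, define

$$
I_\xi(u)=\int_0^u q_\xi,\qquad C_\xi(F)=\int_0^\infty I_\xi(F(t))\,dt=\int_0^1q_f\,q_\xi . \tag{3}
$$

The last equality is Fubini's theorem. So $C_\xi(F)=\mathbb E[f\xi]$ when $f$ and $\xi$ are coupled monotonically.

We use two choices of $\xi$. The first is a standard normal $g$, with density $\varphi$ and distribution function $\Phi$. For it we write $z(u)=\Phi^{-1}(1-u)$ and $I(u)=I_g(u)=\varphi(z(u))$. Then $I'=z$ and $I''=-1/I$.

The second is $\xi_p=\mathrm{Bin}(N,p)/N-p$. We write $\xi_\rho$ for the mixture in which $p$ is drawn from a law $\rho$ on $[0,1]$. Our complexity measures are

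$$
\Gamma(F)=\int_0^\infty I(F(t))\,dt,\qquad \Gamma_N(F)=\sup_\rho C_{\xi_\rho}(F).
$$

Both vanish when posterior and prior coincide. Let $\sigma=\sqrt{N+1}/(2N)$.

**Proposition 1 (Comparison of Complexities).** Let $F$ be a profile with $\mathrm{KL}=\mathrm{KL}(F)<\infty$ and $\tau=\mathrm{TV}(F)>0$. Then:

(a) $\Gamma(F)\le\sqrt{2\,\mathrm{KL}}$.

(b) $\Gamma(F)\le\sqrt{2\tau\,\mathrm{KL}}+2\tau\sqrt{2\log(e/\tau)}$.

(c) $\Gamma(F)\le\sqrt2\,Z_1+2$, where $Z_c=\mathbb E\big[|f-1|\sqrt{\log(1+c^2(f-1)^2)}\big]$ is the ZCP divergence.

(d) $\displaystyle \frac{\Gamma(F)}{2\sqrt N}-\frac{3+\mathrm{KL}}{2N}\le\Gamma_N(F)\le\min\Big\{\sigma\,\Gamma(F),\ \sqrt{\frac{\mathrm{KL}}{2N}}\Big\}$.

Appendix A.4 contains the proof.

### 4.2 The Main Bound

**Theorem 1 (Profile Bound for Lifelong RL).** With probability at least $1-\delta$,

$$
\text{expected loss}\le\text{training error}+\frac{H\sqrt{N+1}}{2N}\,\Gamma(\bar F)+H\sqrt{\frac{\log(1/\delta)}{2K}}+\frac{6H}{\sqrt K}.
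$$

If all $f_l$ are bounded by a constant $M\ge2$, the last term may be replaced by

$$
\frac{H\sqrt{N+1}}{2K}\big(3+\sqrt{2\log M}\big)\big(1+\log(1+T)\big).
$$

The proof occupies Appendices A.1–A.3.

**Remarks.** (1) The bound has no tuning parameter. Its penalty is determined by the priors and posteriors, so evaluating it requires no past task.

(2) For $T=H=1$, Proposition 1(c) turns it into
$$\Delta\le N^{-1/2}\Big(Z_1+8+\sqrt{\tfrac12\log(1/\delta)}\Big).$$
The Hoeffding-type bound of Kuzborskij et al. (2024) is
$$N^{-1/2}\Big(\sqrt2\,Z_{\sqrt{2N}/\delta}+2+\sqrt{\log(2\sqrt N/\delta)}\Big).$$
Ours removes $N$ and $\delta$ from the divergence and removes the additive $\log N$. Theirs has a smaller absolute additive constant and holds uniformly in $N$.

(3) The leading term is at most $\sqrt{1+1/N}$ times the KL part of (2), and Section 5 shows that it can be far smaller. When the two are close, the lower-order terms can favor (2).

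### 4.3 The Optimal Penalty for Every Memory Size

**Theorem 2 (Exact Leading Term).** Let $N\ge1$.

(a) If $T\ge2$, then with probability at least $1-\delta$,

$$
\Delta\le H\,\Gamma_N(\bar F)+Hc_\delta+H\,\frac{1+\sqrt{1+N\log T}}{\sqrt T}.
$$

(b) For every $T\ge1$, every profile $F$ and every $c<\Gamma_N(F)$, there is a problem with independent tasks and $Q_l=P_{l-1}$ in which, surely, $F_1=\dots=F_T=F$ and $\Delta>cH$.

Appendix A.5 contains the proof.

**Remarks.** (1) Let $\mathscr R(F_1,\dots,F_T)$ be any penalty that is valid for all problems at some positive confidence level. Part (b) forces
$$\mathscr R(F,\dots,F)\ge H\,\Gamma_N(F)\qquad\text{for every profile }F.$$
Part (a) attains this value as $T\to\infty$, uniformly in $F$. Hence no combination of cumulative $\phi$-divergences has a smaller leading term. By Proposition 1(d), this term never exceeds (2).

(2) Theorem 1, Theorem 2(b) and Proposition 1(d) locate the best penalty for all $N$ and $T$. With an absolute implied constant, it is
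$$
\frac{H\,\Gamma(F)}{2\sqrt N}+O\Big(H\,\frac{1+\mathrm{KL}(F)}N+H\sqrt{\frac{\log(e/\delta)}K}\Big).
$$

### 4.4 Sharp Bounds in the Parameters of EPIC

**Assumption 2.** All $P_l$ and $Q_l$ are supported on a fixed set $\Theta_0$ of at most $1/s$ policies, and $\mathrm{TV}(P_l,Q_l)\le r_l$ for constants $r_l\in[0,1]$.

The minimum-probability condition of Zhang et al. allows the initial distribution at most $1/s$ atoms. Updates with finite KL to a mixture of earlier distributions stay on those atoms, which gives the support condition above. Put

$$
\beta(r)=r\Big(\sqrt{\log(1/s)}+\sqrt{\log\big(1/\max(r,s)\big)}\Big).
$$

**Theorem 3 (Sharp Bound under Bounded Variation).** Under Assumption 2, with probability at least $1-\delta$,

$$
\Delta\le\frac{H}{T\sqrt{2N}}\sum_{l=1}^T\beta(r_l)+H\sqrt{\frac{\log(1/\delta)}{2K}}. \tag{4}
$$

Conversely, let $r_l=r$ for all $l$, and let $r,s,\delta\to0$ with $\log(1/s)=o(N)$ and $\log(1/\delta)=o(K)$. There are problems satisfying Assumption 2 in which $\Delta$ is at least $1-o(1)$ times the right side of (4) with probability greater than $\delta$. These problems have i.i.d. tasks, $Q_l=P_{l-1}$, and all atoms of mass at least $s$.

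Appendix A.6 contains the proof.

**Remarks.** (1) *Comparison with (1).* Zhang et al. bound the distance from posterior to prior by zero in one block and by $\lambda r\alpha^{j-1}/(1-\alpha)$, $j=1,\dots,T-1$, in the others. With these radii, their first term is exactly $2H\sqrt{\sum_lr_l^2/(sT)}$.

Use the same radii in (4), capped at one. By Cauchy–Schwarz, our first term is at most $\sqrt{s\log(1/s)/(2N)}$ times theirs. At $\delta=2e^{-K^\gamma}$, our second term is at most $1/\sqrt{8N}$ times theirs. Summing the geometric series gives

$$
\Delta\le\frac{H\lambda r\sqrt{2N\log(1/s)}}{(1-\alpha)^2K}+\frac{H}{\sqrt2\,K^{(1-\gamma)/2}}.
$$

(2) *Sample complexity.* With those radii, $\Delta\le\epsilon$ with probability at least $1-\delta$ as soon as
$$
K\ge\max\Big\{\frac{2H\lambda r\sqrt{2N\log(1/s)}}{(1-\alpha)^2\,\epsilon},\ \frac{2H^2\log(1/\delta)}{\epsilon^2}\Big\}.
$$
This improves the statistical part of their sample complexity. It does not address their optimization term.

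(3) *Scoring before the update.* In this case we may take $Q_l=P_l$. Then $\Delta\le Hc_\delta$, with no support condition. This special case is the classical Azuma–Hoeffding bound; compare the test bound of Haddouche and Guedj (2022).

(4) *Scoring after the update.* In this case the prior must be fixed before the block. The recursion $\underline P_l=\lambda_l\underline P_{l-1}+(1-\lambda_l)P_l$ used to derive (1) does not meet this requirement, and the conditions on $r$ and $s$ do not imply (1).

For example, give two policies independent fair returns in $\{0,H\}$. Put mass $(1+r)/2$ on each block's empirical winner, where $0<r<1$. Policies drawn in different blocks are independent, $s=(1-r)/2$, and consecutive distributions are within $r$ in TV. Yet
$$\Delta\to\tfrac{Hr}2\,\mathbb E|X_1(1)-X_1(2)|>0\quad\text{almost surely as }T\to\infty,$$
while (1) tends to zero. The valid replacement is (4) with $Q_l=P_{l-1}$ and $r_l=r$.

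## 5 EXAMPLES

**Mixture updates.** Let $P_l=(1-r)Q_l+rQ_l(\cdot\mid A_l)$ with $r=T^{-1/2}$. Here $A_l$ is any set of prior mass $1/T$ chosen using block $l$. Direct calculation gives

$$
\Gamma(\bar F)=rT\,I(1/T)\le r\sqrt{2\log T},\qquad \mathrm{KL}(\bar F)\ge r\big(\tfrac12\log T-1\big).
$$

For fixed $\delta$ and large $T$, the penalties compare as follows.

| Method | Penalty divided by $H$ |
|---|---|
| ZCP bound applied to each block | at least $2/\sqrt N$ |
| Online KL bound (2) | $\Omega\big(\sqrt{\log T}\,(NK)^{-1/4}\big)$ |
| Theorem 1 | $O\big(\sqrt{\log T}\,K^{-1/2}\big)$ |

**Gaussian world policies.** Let $P_l$ and $Q_l$ be Gaussian with a common covariance. Suppose their means are at Mahalanobis distance $d$ on a fraction $\vartheta$ of the blocks and coincide on the rest. Then $\sqrt{2\,\mathrm{KL}(\bar F)}=\sqrt\vartheta\,d$, whereas Proposition 1(b) gives

$$
\Gamma(\bar F)\le\vartheta\big(d+2\sqrt{2\log(e/\vartheta)}\big).
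$$

So occasional large updates are charged almost linearly in their frequency. If $\vartheta=1$, then $f$ is distributed as $e^{dg-d^2/2}$ and $\Gamma=d=\sqrt{2\,\mathrm{KL}}$. In that case Theorem 2(b) shows that the KL term is optimal as $N\to\infty$.

## 6 CONCLUSION AND FUTURE WORKS

We have identified $H\Gamma_N(\bar F)$ as the optimal leading penalty for lifelong RL and given a Gaussian form of it with an explicit remainder. The optimality concerns penalties that depend on likelihood-ratio profiles. Bounds that use a small empirical variance or the geometry of the policy space can be smaller on particular problems. Combining that information with the profile remains open, as does the best dependence on $N$ in the remainder of Theorem 2(a).

# Supplementary Material

## A Detailed Proofs

The standard results cited as Lemmas B.1–B.6 are stated in Appendix B.

### A.1 Change of Measure with Predictable Thresholds

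**Lemma 1.** Suppose that, given $\mathcal F_{l-1}$, $Y_l$ is a real function of the tasks in block $l$ that changes by at most $L/N$ when one task is replaced. Then, with probability at least $1-\delta$,
$$\frac1T\sum_l(Y_l-\mathbb E_{l-1}Y_l)\le Lc_\delta.$$

*Proof.* Lemma B.2 gives $\mathbb E_{l-1}e^{\eta(Y_l-\mathbb E_{l-1}Y_l)}\le e^{\eta^2L^2/(8N)}$. By iterated conditioning and Chernoff's bound, the average exceeds $x$ with probability at most $e^{-2Kx^2/L^2}$. ∎

A *threshold* is a measurable function $h:(0,\infty)\to(-\infty,\infty]$ that is bounded below and is bounded on $(0,1]$. We use the convention $0\cdot\infty=0$ and define

$$
\Psi(h)=\sup_{p\in[0,1]}\int_0^\infty\mathbb E(\xi_p-h(t))_+\,dt .
$$

**Lemma 2.** Let each $h_l$ be an $\mathcal F_{l-1}$-measurable threshold. With probability at least $1-\delta$,

$$
\frac\Delta H\le\frac1T\sum_{l=1}^T\Big[\int_0^\infty h_lF_l\,dt+\Psi(h_l)\Big]+c_\delta .
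$$

*Proof.* On the $\mathcal F_{l-1}$-measurable event $\Psi(h_l)=\infty$, the claimed inequality is trivial and we set $Y_l=0$. Otherwise set

$$
Y_l=\inf_{y\in\mathbb Q}\Big\{y+Q_l\int_0^\infty(X_l-y-h_l(t))_+\,dt\Big\}.
$$

We need three properties of $Y_l$.

First, for every $y$,
$$
\mathbf 1\{f_l>t\}(X_l-y)\le\mathbf 1\{f_l>t\}\,h_l(t)+(X_l-y-h_l(t))_+ .
$$
Integrating against $dt\,dQ_l$ and minimizing over $y$ gives $P_lX_l\le\int h_lF_l+Y_l$. The same argument with the density $1$ in place of $f_l$ gives $Y_l\ge-1-\int_0^1h_l$.

Second, for each $\theta$ and given $\mathcal F_{l-1}$, Lemma B.4 dominates $X_l(\theta)$ in convex order by some $\xi_p$. Taking $y=0$ and using Tonelli's theorem gives $\mathbb E_{l-1}Y_l\le\Psi(h_l)$.

Third, replacing one task changes $X_l$ by at most $1/N$, uniformly in $\theta$. Replacing $y$ by $y+1/N$ shows that $Y_l$ also changes by at most $1/N$. In particular, $Y_l$ is finite.

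Now apply Lemma 1 with $L=1$. ∎

### A.2 Gaussian Comparison

**Lemma 3.** For all $p\in[0,1]$, we have $I_{\xi_p}\le\sigma I$. Equivalently, $\mathbb E(\xi_p-x)_+\le\mathbb E(\sigma g-x)_+$ for all real $x$.

*Proof.* The equivalence is Lemma B.1, and the cases $p\in\{0,1\}$ are trivial. Let $B\sim\mathrm{Bin}(N,p)$ and $\kappa=\sqrt{N+1}/2$. We must show that $I_{B-Np}\le\kappa I$.

The left side is piecewise linear and vanishes at $0$ and $1$. At its interior knots $\mathbb P(B\ge k)$, $1\le k\le N$, it equals $\mathbb E[(B-Np)\mathbf 1\{B\ge k\}]$. Since $I$ is concave, it suffices to check these knots.

Fix $k$, write $p=e^y/(1+e^y)$, and let $G(y)=\mathbb P(B\ge k)$. Differentiating the binomial probabilities gives

$$
G'(y)=\mathbb E[(B-Np)\mathbf 1\{B\ge k\}]=k\binom Nk\frac{e^{ky}}{(1+e^y)^{N+1}}.
$$

The function $W=G'\circ G^{-1}$ is smooth and positive on $(0,1)$ and tends to zero at both ends. The inequality at the $k$th knot, for all $p$, is exactly $W\le\kappa I$. At $u=G(y)$,

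$$
W(u)W''(u)=(\log G')''(y)=-(N+1)p(1-p)\ge-\kappa^2 .
$$

If $W-\kappa I$ were positive somewhere, it would have a positive interior maximum. At that point,
$$W''\ge-\kappa^2/W>-\kappa/I=\kappa I'',$$
which is impossible at a maximum. ∎

Taking $N=1$ and evaluating at $u=p$ gives

$$
I(u)\ge\sqrt2\,u(1-u). \tag{5}
$$

### A.3 Proof of Theorem 1

Let $E$ be continuous on $[0,1]$ and differentiable in the interior. Write $\ell_E(u,v)=E(v)+(u-v)E'(v)$ for its tangent at $v$. For $E=I$,

$$
\ell_I(u,v)=u\,z(v)+\mathbb E(g-z(v))_+ . \tag{6}
$$

For each $t$, we forecast $F_l(t)$ by a variant of Laplace's rule of succession.

**Lemma 4.** Let $a>0$, $b\in(0,1]$ and $u_1,\dots,u_T\in[0,b]$. Put $U_l=\sum_{k\le l}u_k$ and $U=U_T$, and define

$$
x_l=\frac{b+U_{l-1}}{l+a}\in(0,b),\qquad \mathrm{Reg}(E)=\sum_{l=1}^T\ell_E(u_l,x_l)-T\,E(U/T).
$$

(a) $\mathrm{Reg}$ is linear in $E$, and it is nonnegative if $E$ is concave on $[0,b]$.

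(b) For $E_0(u)=-u\log u$,
$$\mathrm{Reg}(E_0)\le U\log(1+a/T)+b\log(1+T/a).$$

*Proof.* (a) Linearity is clear. Let $n_l=l+a$ and $d_E(u,v)=\ell_E(u,v)-E(u)$. We have $n_{l+1}x_{l+1}=n_lx_l+u_l$, and $\ell_E$ is affine in its first argument. Hence

$$
\ell_E(u_l,x_l)=n_{l+1}E(x_{l+1})-n_lE(x_l)+n_{l+1}d_E(x_{l+1},x_l).
$$

In the same way, $n_{T+1}E(x_{T+1})=n_1\ell_E(x_1,x_{T+1})+T\ell_E(U/T,x_{T+1})$. Summing over $l$ gives

$$
\mathrm{Reg}(E)=n_1d_E(x_1,x_{T+1})+T\,d_E(U/T,x_{T+1})+\sum_ln_{l+1}d_E(x_{l+1},x_l).
$$

Each term is nonnegative when $E$ is concave on $[0,b]$.

(b) Since $\ell_{E_0}(u,v)=-u\log v-u+v$,

$$
\mathrm{Reg}(E_0)=\sum_lu_l\log(l+a)-\sum_lu_l\log(b+U_{l-1})-U+\sum_lx_l+U\log\frac UT .
$$

Because $b+U_{l-1}\ge U_l$,
$$
\sum_lu_l\log(b+U_{l-1})\ge\int_0^U\log y\,dy=U\log U-U.
$$
Comparing harmonic sums with integrals gives
$$
\sum_lx_l\le b\log\frac{T+a}a+\sum_lu_l\log\frac{T+a}{l+a}.
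$$
Substituting these two estimates proves (b). ∎

*Proof of Theorem 1.* For each $t$, apply Lemma 4 to $u_l=F_l(t)$, with $a$ and $b$ as chosen below. Call the forecasts $v_l(t)$, and let $R(t)=\mathrm{Reg}(I)$.

*Case $t\le2$.* Take $a=b=1$. By (5) and $I''=-1/I$, the function
$$u\mapsto\frac{E_0(u)+E_0(1-u)}{\sqrt2}-I(u)$$
is concave. The forecasts for the sequence $1-u_l$ are $1-x_l$. Using Lemma 4(a), and Lemma 4(b) for both sequences,
$$R(t)\le\frac{T\log(1+1/T)+2\log(1+T)}{\sqrt2}.$$
Since $\log(1+y)\le\min(y,\sqrt y)$,

$$
\int_0^2R(t)\,dt\le\sqrt2\,\big(1+2\log(1+T)\big)\le3\sqrt{2T}. \tag{7}
$$

*Case $t>2$.* Take $b=1/t$, and put $\zeta=z(b)>0$ and $m=I(b)/b$. Concavity of $I$ gives $m\ge I'(b)=\zeta$ and $I(u)\ge mu$ on $[0,b]$. Thus $E_0/m-I$ is concave on $[0,b]$, and Lemma 4 gives

$$
R(t)\le\frac{T\bar F(t)}m\log\Big(1+\frac aT\Big)+\frac1{tm}\log\Big(1+\frac Ta\Big). \tag{8}
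$$

Choose $a=4\zeta^2$. The first term of (8) is then at most $2\sqrt T\,\bar F(t)$. For the second term, $z'=-1/I$ gives $d\zeta=dt/(tm)$. Therefore

$$
\int_2^\infty R(t)\,dt\le2\sqrt T+\int_0^\infty\log\Big(1+\frac T{4\zeta^2}\Big)d\zeta=\Big(2+\frac\pi2\Big)\sqrt T .
$$

Together with (7), this yields $\int_0^\infty R\le8\sqrt T$.

*Conclusion.* Put $h_l(t)=\sigma z(v_l(t))$. This function is bounded on $(0,2]$ and positive on $(2,\infty)$. It depends only on $F_1,\dots,F_{l-1}$, so it is an $\mathcal F_{l-1}$-measurable threshold. By Lemma 3 and (6),

$$
\sum_l\Big[\int h_lF_l+\Psi(h_l)\Big]\le\sigma\int_0^\infty\sum_l\ell_I(F_l(t),v_l(t))\,dt\le\sigma\big(T\,\Gamma(\bar F)+8\sqrt T\big).
$$

Lemma 2 and $8\sigma/\sqrt T\le6/\sqrt K$ prove the first claim.

Now suppose $f_l\le M$. For $t>M$, take $h_l(t)=\infty$, which contributes nothing. For $2<t\le M$, take $a=1$. Since $\bar F(t)\le1/t$, the right side of (8) is at most $(1+\log(1+T))/(tm)$. Moreover,
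$$\int_2^M\frac{dt}{tm}=z(1/M)\le\sqrt{2\log M}.$$
Adding the first bound in (7) replaces $8\sqrt T$ by $(3+\sqrt{2\log M})(1+\log(1+T))$. Since $\sigma/T=\sqrt{N+1}/(2K)$, the second claim follows. ∎

### A.4 Proof of Proposition 1

Couple $f$ and $g$ monotonically, so that $\Gamma(F)=\mathbb E[fg]=\mathbb E[(f-1)g]$.

(a) Apply Lemma B.3.

(b) The variables $f^+=(f-1)_+/\tau$ and $f^-=(1-f)_+/\tau$ are densities, and
$$\Gamma(F)=\tau\,\mathbb E[f^+g]+\tau\,\mathbb E[f^-(-g)].$$
Since $f^-\le1/\tau$, we have $\mathbb Ef^-\log f^-\le\log(1/\tau)$. Using $f\log f\ge f-1$ on $\{f\le1\}$, we also have

$$
\tau\,\mathbb Ef^+\log f^+\le\mathbb E[\mathbf 1\{f>1\}f\log f]+\tau\log(1/\tau)\le\mathrm{KL}+\tau\log(e/\tau).
$$

Apply Lemma B.3 to each density and use $\sqrt{x+y}\le\sqrt x+\sqrt y$.

(c) For $x\ge0$, either $|g|\le\sqrt{2\log(1+x^2)}$ or $x<e^{g^2/4}$. Hence
$$x|g|\le x\sqrt{2\log(1+x^2)}+|g|e^{g^2/4}.$$
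Take $x=|f-1|$, and note that $\mathbb E|g|e^{g^2/4}=4/\sqrt{2\pi}<2$.

(d) Average the second form of Lemma 3 over $p\sim\rho$. Lemma B.1 then gives $I_{\xi_\rho}\le\sigma I$, so $\Gamma_N\le\sigma\Gamma$. Lemma B.2 gives $\mathbb Ee^{\eta\xi_\rho}\le e^{\eta^2/(8N)}$, so Lemma B.3 gives the other upper bound.

For the lower bound, couple $\xi_{1/2}$ monotonically with $f$ and $g$. By Lemma B.5,

$$
\Gamma_N(F)\ge\mathbb E[f\xi_{1/2}]\ge\frac{\Gamma(F)}{2\sqrt N}-\frac{1+\mathbb E[fg^2]/8}N .
$$

Finally, Lemma B.3 gives $\mathbb E[fg^2]/4\le\mathrm{KL}+\log\mathbb Ee^{g^2/4}=\mathrm{KL}+\tfrac12\log2$. ∎

### A.5 Proof of Theorem 2

**(a)** Put $\epsilon=T^{-1/2}$ and $M=\epsilon^{-(N+1)}$. We use thresholds that equal $1$ on $[M,\infty)$. That range contributes nothing to $\Psi$, because $\xi_p\le1$.

*Step 1: learning the threshold.* On $(0,M)$, work in the space $L^2(dt/\max(1,t))$, and let $\mathcal K=\{h:|h|\le1\}$. On this closed convex set, $\Psi$ is convex and continuous, and
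$$\|h\|^2\le D:=1+\log M\le1+N\log T.$$
Let $w_l(t)=\max(1,t)F_l(t)$. Then $\langle w_l,h\rangle=\int_0^MhF_l$ and $\|w_l\|^2\le\int F_l=1$.

Following regularized dual averaging (Xiao, 2010), let $h_l$ minimize

$$
A_l(h)=\sum_{k<l}\langle w_k,h\rangle+l\,\Psi(h)+\frac{\|h\|^2}{2\eta}
$$

over $\mathcal K$, with $\eta=\sqrt{D/T}$. By strong convexity, the minimizer is unique and depends continuously on $\sum_{k<l}w_k$. It is therefore $\mathcal F_{l-1}$-measurable.

Let $V_0=0$ and $V_l=\min_{h\in\mathcal K}\{A_l(h)+\langle w_l,h\rangle\}$. Since $A_l(h)\ge A_l(h_l)+\|h-h_l\|^2/(2\eta)$,

$$
V_l\ge A_l(h_l)+\langle w_l,h_l\rangle-\frac\eta2\ge V_{l-1}+\Psi(h_l)+\langle w_l,h_l\rangle-\frac\eta2 .
$$

Summing over $l$ and using $\|h\|^2\le D$ gives

$$
\frac1T\sum_l\big[\langle w_l,h_l\rangle+\Psi(h_l)\big]\le\inf_{h\in\mathcal K}\Big[\int_0^Mh\bar F+\Psi(h)\Big]+\sqrt{\frac DT}. \tag{9}
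$$

*Step 2: duality.* The bracket on the right of (9) equals
$$\sup_\rho\int_0^M\big[h(t)\bar F(t)+\mathbb E(\xi_\rho-h(t))_+\big]dt.$$
The integral is convex and continuous in $h$. It is affine and weakly continuous in $\rho$, which ranges over a compact convex set. Lemma B.6 allows us to exchange the infimum and the supremum.

For fixed $\rho$, minimize at each $t$ by Lemma B.1. The minimizer is a quantile of $\xi_\rho$, and it can be chosen in $[-1,1]$ and monotone in $t$. So the infimum in (9) equals $\sup_\rho\int_0^MI_{\xi_\rho}(\bar F(t))\,dt$. By Lemma 2, with probability at least $1-\delta$,

$$
\frac\Delta H\le\sup_\rho S_\rho+\sqrt{\frac DT}+c_\delta,\qquad S_\rho:=\int_0^MI_{\xi_\rho}(\bar F(t))\,dt+\int_M^\infty\bar F(t)\,dt .
$$

*Step 3: removing the cutoff.* Let $\rho'$ be the mixture of $\rho$, with weight $1-\epsilon$, and the point mass at $p=\epsilon$, with weight $\epsilon$. The infimum formula of Lemma B.1 and $I_{\xi_\epsilon}\ge0$ give $I_{\xi_{\rho'}}\ge(1-\epsilon)I_{\xi_\rho}$.

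Also, $\xi_{\rho'}=1-\epsilon$ with probability at least $\epsilon^{N+1}=1/M$. Hence $I_{\xi_{\rho'}}(u)\ge(1-\epsilon)u$ for $u\le1/M$.

Since $\bar F(t)\le1/M$ for $t\ge M$, these two bounds give $(1-\epsilon)S_\rho\le\Gamma_N(\bar F)$. Finally, $S_\rho\le1$ because $I_{\xi_\rho}(u)\le u$. Thus $S_\rho\le\Gamma_N(\bar F)+\epsilon$, which proves (a).

**(b)** Choose $\rho$ with $C_{\xi_\rho}(F)>c$. A policy has one component $(p_l,y_{l,1},\dots,y_{l,N},v_l)$ for each block. Under $P_0$, all coordinates are independent, $p_l\sim\rho$, and the other coordinates are uniform on $(0,1)$.

Task $(l,i)$ has an independent uniform parameter $\omega_{l,i}$ and return

$$
J_{\mathcal M_{l,i}}(\theta)=H\,\mathbf 1\{(y_{l,i}+\omega_{l,i})\bmod1<p_l\}.
$$

This is an MDP with initial state $(l,i)$. The first action is $(p_l,y_{l,i})$, and it determines whether all $H$ rewards are one or all are zero.

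For each fixed policy, the expected return is $Hp_l$. For each fixed value of the $\omega$'s, the function $X_l$ has the law of $\xi_\rho$ under $P_0$. Define the randomized rank

$$
u_l(\theta)=\mathbb P(\xi_\rho>x)+v_l\,\mathbb P(\xi_\rho=x)\quad\text{evaluated at }x=X_l(\theta).
$$

Under $P_0$, this rank is uniform and $X_l=q_{\xi_\rho}(u_l)$ almost surely.

Let $f$ have profile $F$, and set $dP_l=q_f(u_l)\,dP_{l-1}$. Earlier updates reweight only earlier components, so component $l$ still has its original law under $P_{l-1}$. Therefore $F_l=F$. By (3), $P_lX_l=\int_0^1q_fq_{\xi_\rho}=C_{\xi_\rho}(F)$ for every realization of the tasks. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Let $Y_l$ be the maximum of $PX_l$ over distributions $P$ on $\Theta_0$ with $\mathrm{TV}(P,Q_l)\le r_l$. Replacing one task changes $Y_l$ by at most $1/N$. By Lemma 1, it suffices to show that $\mathbb E_{l-1}Y_l\le\beta(r_l)/\sqrt{2N}$. This is clear if $r_l=0$.

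Suppose $r_l>0$. Any admissible $P$ shares with $Q_l$ a submeasure of mass $1-r_l$. Subtracting it from both gives $P-Q_l=r_l(R^+-R^-)$, where $R^\pm$ are distributions on $\Theta_0$ and $R^-\le Q_l/r_l$.

Let $Q$ be any $\mathcal F_{l-1}$-measurable distribution and let $u\in(0,1]$. Lemma B.3, Jensen's inequality and Lemma B.2 give

$$
\mathbb E_{l-1}\sup_{R\le Q/u}R(\pm X_l)\le\inf_{\eta>0}\Big\{\frac{\log(1/u)}\eta+\frac\eta{8N}\Big\}=\sqrt{\frac{\log(1/u)}{2N}},
$$

where the supremum is over probability distributions. This applies to both $R^+$ and $R^-$ with $Q$ uniform on $\Theta_0$ and $u=s$. It also applies to $R^-$ with $Q=Q_l$ and $u=r_l$. Since $\mathbb E_{l-1}Q_lX_l=0$, the claim follows.

*Lower bound.* Fix $\epsilon\in(0,1/2)$, and put
$$n=\lfloor\epsilon/(4s)\rfloor,\qquad k=\min\{n,\lfloor\epsilon/(2r)\rfloor\}.$$
Both tend to infinity, with $\log n\sim\log(1/s)$ and $\log k\sim\log(1/\max(r,s))$.

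There are policies $0,1,\dots,2n$. Each task gives each policy an independent fair return in $\{0,H\}$. Policies $1,\dots,2n$ have base mass $s$, and $k$ of them are marked and carry an extra mass $r$. Policy $0$ has the remaining mass $w\ge1-\epsilon$.

After each block, move one mark from the worst marked policy to the best unmarked policy among $1,\dots,2n$. Policies are ranked by $X_l$, with ties broken by index. Each update has total variation $r$, and every atom has mass at least $s$.

Write $P_lX_l=wX_l(0)+Y_l'$. The sequence $(Y_l')$ is independent of the returns of policy $0$. Let $e_j$ be the expected maximum of $j$ independent copies of $\xi_{1/2}$. By symmetry,
$$\mathbb E_{l-1}Y_l'=r(e_{2n-k}+e_k)\ge r(e_n+e_k).$$
For $j\in\{k,n\}$, Lemma B.5 gives

$$
e_j\ge\frac{\mathbb E\max_{i\le j}g_i}{2\sqrt N}-\frac{1+\mathbb E\max_{i\le j}g_i^2/8}N=(1-o(1))\sqrt{\frac{\log j}{2N}},
$$

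where the $g_i$ are independent standard normals. Here we used $\mathbb E\max g_i\sim\sqrt{2\log j}$, $\mathbb E\max g_i^2=O(\log j)$ and $\log j=o(N)$.

Given the past, $Y_l'$ is a maximum of integrals of $X_l$ against nonnegative measures of mass at most $\epsilon$. Apply Lemma 1 to $-Y_l'$ with $L=\epsilon$. With probability at least $1/2$,

$$
\frac1T\sum_lY_l'\ge(1-o(1))\frac{\beta(r)}{\sqrt{2N}}-\frac\epsilon{\sqrt K}.
$$

Next let $\zeta=z(3\delta)\sim\sqrt{2\log(1/\delta)}$. Apply Lemma B.5 with $K$ trials and use the monotonicity of its coupling. With probability at least $3\delta$,

$$
\frac1T\sum_lX_l(0)\ge\frac\zeta{2\sqrt K}-\frac{1+\zeta^2/8}K=(1-o(1))\,c_\delta .
$$

The two events are independent, so both occur with probability at least $3\delta/2$. On their intersection, $\Delta$ is at least $1-\epsilon-o(1)$ times the right side of (4), since $K^{-1/2}=o(c_\delta)$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ∎

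## B Auxiliary Theorems and Lemmas

**Lemma B.1 (Tail means; see Rockafellar and Uryasev, 2000).** For a centered integrable $\xi$, the function $I_\xi$ is concave and nonnegative, and

$$
I_\xi(u)=\inf_x\{ux+\mathbb E(\xi-x)_+\},\qquad \mathbb E(\xi-x)_+=\max_{u\in[0,1]}\{I_\xi(u)-ux\}.
$$

For $0<u<1$, the infimum is attained at $x=q_\xi(u)$. Both identities follow from $\mathbb E(\xi-x)_+=\int_0^1(q_\xi-x)_+$.

**Lemma B.2 (Bounded differences; Boucheron et al., 2013, Theorem 6.2 and its proof).** Let $Y$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is replaced. Then, for all real $\eta$,
$$\log\mathbb Ee^{\eta(Y-\mathbb EY)}\le\frac{\eta^2}{8}\sum_ic_i^2.$$

**Lemma B.3 (Donsker–Varadhan; Boucheron et al., 2013, Chapter 4).** If $f\ge0$ and $\mathbb Ef=1$, then $\mathbb E[fY]\le\mathbb Ef\log f+\log\mathbb Ee^Y$. In particular, if $\mathbb Ee^{\eta Y}\le e^{v\eta^2/2}$ for all $\eta>0$, then $\mathbb E[fY]\le\sqrt{2v\,\mathbb Ef\log f}$.

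**Lemma B.4 (Hoeffding, 1956).** Let $W_1,\dots,W_N$ be independent $[0,1]$-valued variables whose means average to $p$. Then, for every convex $\phi$,
$$\mathbb E\phi\Big(\sum_iW_i\Big)\le\mathbb E\phi(\mathrm{Bin}(N,p)).$$
Hoeffding's Theorem 3 is the Bernoulli case. The general case follows from Jensen's inequality after rounding each $W_i$ to a Bernoulli variable with conditional mean $W_i$.

**Lemma B.5 (Tusnády's inequality; Bretagnolle and Massart, 1989).** Let $B\sim\mathrm{Bin}(n,1/2)$ be the nondecreasing quantile transform of a standard normal $g$. Then
$$\Big|B-\frac n2-\frac{\sqrt n}2\,g\Big|\le1+\frac{g^2}8.$$

**Lemma B.6 (Sion, 1958).** Let $\mathcal A$ and $\mathcal B$ be convex subsets of topological vector spaces, with $\mathcal B$ compact. Let $\Lambda:\mathcal A\times\mathcal B\to\mathbb R$ be convex and continuous in its first argument, and concave and continuous in its second. Then $\inf_{\mathcal A}\sup_{\mathcal B}\Lambda=\sup_{\mathcal B}\inf_{\mathcal A}\Lambda$.
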